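# Sharp Depth–Precision Bounds for Recall in Implicit Oscillatory State-Space Models on Long Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear Oscillatory State-Space models (LinOSS) are universal in continuous time. We determine how much of this survives the implicit discretization, LinOSS-IM. Consider $L$ blocks whose states stay in $[-1,1]$ under worst-case errors of size $2^{-b}$. The task is to delay every sufficiently long binary stream by $K$ steps, without positional inputs. We prove that
$$K\le \big(Cb^3/\log b\big)^{2^L-1}\log b,$$
whatever the width and the pointwise nonlinearities. For large $b$ and $K\le 2^{cb}$, the same formula with a smaller constant is attained with polynomial width and polynomial-time pointwise maps. Memory is thus doubly exponential in depth. With $C\log K$ bits the least depth is $(1+o(1))\log_2\log K$, although one freely damped layer would suffice. We also prove matching bounds for every strictly dissipative L-stable integrator, allowing the nonlinearities to read velocities as well as positions. The base $2$ is then replaced by the order of numerical dissipation.

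## 1 Introduction

State-space models alternate linear recurrences with pointwise nonlinear maps. LinOSS (Rusch & Rus, 2025) obtains its recurrences from forced harmonic oscillators. Its ability to model long-range interactions rests on two results: the underlying differential equation is universal, and the discrete eigenvalues can lie close to the unit circle.

Neither result settles what LinOSS-IM can remember. Implicit integration damps each oscillator by an amount that its frequency dictates. Oscillators that resolve single tokens forget quickly, while those that persist see only averages. Adding oscillators does not remove this conflict. Nonlinear layers can, however, recode the input into a form that slow oscillators retain.

In this article we find the largest lag that such recoding can reach. Our contributions, for worst-case binary streams without positional inputs, are:

- We bound the lag of every $L$-block, $b$-bit network on streams of length at least $16L\,8^b+3K$, with no restriction on width or nonlinearity.
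- We construct networks of polynomial size that match the bound, including its power of $\log b$, when $b$ is large and $K\le2^{cb}$.
- We deduce the optimal order of precision at each fixed depth and the optimal depth up to an additive constant. We give a counterpart for weight sizes in exact arithmetic.
- We extend these results to higher-order dissipative integrators with full-state readout.

## 2 The model

A LinOSS layer consists of uncoupled oscillators $y''=-\omega^2y+f$ with $\omega\ge0$. With velocity $z=y'$ and state $x=(z,y)^\top$, each reads
$$x'=Jx+f\begin{bmatrix}1\\0\end{bmatrix},\qquad J=\begin{bmatrix}0&-\omega^2\\1&0\end{bmatrix}.\tag{1}$$

### 2.1 Motivation and background

The eigenvalues of LinOSS-IM are $1/(1\mp i\omega)$, which lie on the circle $|\lambda-\frac12|=\frac12$. A layer therefore evaluates the generating function of its input on this circle. The same circle arises in trace reconstruction, where a string is recovered from copies with half of the symbols deleted at random.

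The following heuristic explains our formula. At $b$ bits, only frequencies up to $\theta\approx\sqrt{b/K}$ survive $K$ steps. A layer that knows the last $k$ tokens can rewrite the stream as spike trains with gaps of order $k$. Reading these through frequencies below $\theta$ takes about $\log k/(k\theta)$ bits. The next layer should thus reach lag $K\approx b^3k^2/\log^2k$.

### 2.2 Comparison with related work

Universality of neural oscillators is due to Lanthaler et al. (2023), with rates by Huang et al. (2025). Boyer et al. (2025) observed that LinOSS couples damping to frequency and that its attainable eigenvalues have zero area. This does not by itself bound memory.

Ran-Milo et al. (2024) proved that a real diagonal linear model needs exponential dimension or weights to copy. François et al. (2025) bounded the recall of a linear layer by its dimension. For deep models, Shakerinava et al. (2026) treat group state tracking, and Zubić et al. (2026) compare width with precision. We know of no earlier width-independent bound on the lag of deep LinOSS-IM.

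The closest mathematical work concerns trace reconstruction. For one implicit Euler block, the exponent $1/3$ is essentially the theorem of De et al. (2017) and Nazarov & Peres (2017), based on Borwein & Erdélyi (1997) and Borwein et al. (1999). The relation $K\approx b^3k^2$, at $b\approx k$ and up to logarithms, underlies the exponent $1/5$ of Chase (2021) and the barrier of Cheng et al. (2023). Burudgunte et al. (2026) reach a quasipolynomial bound by an induction over scales, for higher-order statistics of traces.

We borrow several devices:

- pigeonholing over marker positions (Cheng et al., 2023);
- aperiodic extensions of a window (Robson, 1989; Chase, 2021);
- sequential decoding by linear programming (Holenstein et al., 2008; De et al., 2017);
- test polynomials with double zeros, as in nonnegative sparse recovery (Donoho & Tanner, 2005).

Our main additions are a nested construction that passes through arbitrary nonlinear layers and a margin estimate that matches it at every level.

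### 2.3 Discretization

Let $R$ be the stability function of the integrator. We assume that $R$ is real and rational, with
$$R(w)=1+w+O(w^2)\ \text{ at }0,\qquad R(\infty)=0,\qquad |R(w)|<1\ \text{ for }\operatorname{Re}w\le0,\ w\ne0.$$
Its *order of dissipation* $\gamma$ is the order to which $1-|R(i\omega)|^2$ vanishes at $\omega=0$. It is an even integer, at least $2$. LinOSS-IM has $R(w)=1/(1-w)$ and $\gamma=2$. The $p$-stage Radau IIA method satisfies the assumptions with $\gamma=2p$ (Hairer & Wanner, 1996).

Throughout, $c,C>0$ depend only on $R$ and may change between occurrences. Logarithms are natural. Norms are maximum norms and their induced matrix norms. The assumptions give
$$1-|R(i\omega)|\ge c\min(1,|\omega|)^\gamma,\qquad |1-R(i\omega)|\le C\min(1,|\omega|).\tag{2}$$

Put $\psi(w)=(R(w)-1)/w$. A step of (1) with $\Delta t=1$ is
$$x_n=Mx_{n-1}+f_nF,\qquad M=R(J),\quad F=\psi(J)(1,0)^\top.$$
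The coordinate $\xi=z+i\omega y$ obeys $\xi_n=R(i\omega)\xi_{n-1}+\psi(i\omega)f_n$. Hence, for $1/Q\le\omega\le Q$,
$$\|M^j\|\le2Q(1-cQ^{-\gamma})^j,\qquad |F|\le CQ.\tag{3}$$

### 2.4 Recall at finite precision

An $L$-block network maps a binary stream $u$ to a scalar stream $v^L$. It starts from $x_0^\ell=0$ and $v_n^0=\phi_0(u_n)$, and computes
$$x_n^\ell=M^\ell x_{n-1}^\ell+F^\ell B^\ell v_n^{\ell-1}+e_n^\ell,\qquad v_n^\ell=\phi_\ell(x_n^\ell,v_n^{\ell-1}).\tag{4}$$
Here $M^\ell$ and $F^\ell$ are block diagonal over finitely many oscillators, $B^\ell$ is any matrix, and $e_n^\ell$ is an error. The maps $\phi_\ell$ are arbitrary but independent of $n$. This includes the readout, GELU, GLU and skip connection of LinOSS. A constant channel supplies biases.

**Definition.** Put $\delta=2^{-b}$. The network *recalls lag $K$ with $b$ bits on length $N$* if, for all $u\in\{0,1\}^N$ and all errors with $|e_n^\ell|\le\delta$,
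$$|x_n^\ell|\le1\quad(n\le N,\ \ell\le L),\qquad |v_n^L-u_{n-K}|<\tfrac12\quad(K<n\le N).$$

The errors are worst-case, rather than those of a particular rounding rule. Corollary 3.5 gives a version without errors.

## 3 Theoretical insights

We write
$$\Gamma=\frac{b^{\gamma+1}}{\log b},\qquad \sigma_L=1+\gamma+\dots+\gamma^{L-1}.$$

### 3.1 The limit on long-range recall

We first record that bounded states force decay.

**Proposition 3.1.** *In a network that recalls some lag with $b$ bits on length $N\ge2$, every oscillator satisfies $\|M\|\le2/\delta$. It also satisfies $\|M^j\|\le\delta/4$ for $16\cdot8^b\le j<N$.*

*Proof.* Fix the input and apply errors $e$ or $-e$ to this oscillator alone. Its forcing is the same in both runs, so $|\sum_{j<N}M^je_{N-j}|\le1$. Choosing signs for each of the two rows gives $\sum_{j<N}\|M^j\|\le2/\delta$. Therefore
$$(j+1)\|M^j\|\le\sum_{i=0}^j\|M^i\|\,\|M^{j-i}\|\le4/\delta^2.\qquad\square$$

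In particular, an oscillator with $\omega=0$ would overflow on long streams.

**Theorem 3.2.** *Let $L,K\ge1$ and $b\ge2$ be integers. If an $L$-block network recalls lag $K$ with $b$ bits on length $N\ge16L\,8^b+3K$, then*
$$K\le(C\Gamma)^{\sigma_L}\log b.$$

The proof is in Appendix A. It builds two different words that return the first $\ell$ layers to the same state. Layer $\ell+1$ responds affinely to concatenations of these words, whatever the nonlinearities below it. Pigeonholing then gives two concatenations that this layer also confuses. The argument uses only the eigenvalues of $M$ and Proposition 3.1, so it covers arbitrary timesteps as well.

### 3.2 Universality up to this limit

**Theorem 3.3.** *There are $c>0$ and $b_0$, depending only on $R$, with the following property. If $b\ge b_0$, $L\ge1$ and*
$$1\le K\le\min\{(c\Gamma)^{\sigma_L}\log b,\ 2^{cb}\},$$
*then an $L$-block network of width $(2K)^{O(1)}$ recalls lag $K$ with $b$ bits on every length. Its last block recovers all of $u_n,\dots,u_{n-K}$.*

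*If $R$ has rational coefficients, the pointwise maps are computable in time $(2K)^{O(1)}$. For LinOSS-IM they need not read the velocities.*

The proof is in Appendix B. Each block recodes the window it knows as sparse spike trains, and the next block decodes them by linear programming. The pointwise maps are general polynomial-time functions, not single GLU layers.

Changing the last map yields any function of the recovered window. The two theorems thus determine the memory up to which depth $L$ is universal on binary streams.

| Integrator | $L=1$ | $L=2$ | $L=3$ |
|---|---|---|---|
| LinOSS-IM | $b^3$ | $b^9/\log^2b$ | $b^{21}/\log^6b$ |
| Two-stage Radau IIA | $b^5$ | $b^{25}/\log^4b$ | $b^{105}/\log^{20}b$ |

*Table 1: Largest lag on unbounded streams as $b\to\infty$, up to constant factors.*

### 3.3 Precision, depth and weights

**Corollary 3.4.** *Consider recall of lag $K\to\infty$ on all lengths.*

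1. *For fixed $L$, the least number of bits has order*
$$\big(K(\log K)^{\sigma_L-1}\big)^{1/((\gamma+1)\sigma_L)}.\tag{5}$$
2. *For a sufficiently large $C$ and $C\log K\le b\le K$, the least depth is $\log_\gamma(\log K/\log b)+O(1)$.*

*Proof.* Part 1 follows by solving the two bounds for $b$. The restriction $K\le2^{cb}$ holds for large $K$. For part 2, Theorem 3.2 forces $\log K\le C\gamma^L\log b$. Theorem 3.3 applies once $K\le b^{\sigma_L}$, because $c\Gamma\ge b$ for large $b$. $\square$

Say that a network has *weights at most $\Lambda\ge2$* if all of the following hold:

- its frequencies lie in $[1/\Lambda,\Lambda]$;
- the maps $\phi_1,\dots,\phi_L$ are $\Lambda$-Lipschitz;
- $\|B^\ell\|$, $|\phi_\ell(0)|$ and $|\phi_0|$ are at most $\Lambda$.

**Corollary 3.5.** *Fix $L$. Among networks that, in exact arithmetic, delay all binary streams by $K$ with error at most $1/3$, the infimum of $\log\Lambda$ has order (5).*

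*Proof.* By (3) and induction over the layers, the states are bounded by $\Lambda^{CL}$. Likewise, errors of size $\varepsilon$ change states and outputs by at most $\Lambda^{CL}\varepsilon$. After rescaling its states, the network recalls lag $K$ with $O(L\log\Lambda)$ bits. This gives the lower bound.

Conversely, all maps $\phi_\ell$ in Appendix B have binary outputs. Take two arguments $(x,v)$ and $(x',v')$ of $\phi_\ell$ that occur in error-free runs and lie within $\delta$ of each other. Then $v=v'$, and $x'$ arises from $x$ by an allowed error, so the outputs agree. Thus $\phi_\ell$ is $2^b$-Lipschitz on these arguments. Extend each coordinate with the same Lipschitz constant by McShane's formula, and clip it to $[0,1]$. The resulting network has weights $2^{O(b)}$. $\square$

## 4 The role of the assumptions

**The spectrum.** With free damping, as in the LRU (Orvieto et al., 2023), the standard Fourier construction needs one layer. Let $\lambda_j=\rho e^{2\pi ij/(K+1)}$ with $\rho^{K+1}=1/4$, and let $\xi_{j,n}=\lambda_j\xi_{j,n-1}+u_n$. Then
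$$\frac1{K+1}\sum_{j=0}^K\lambda_j^{-K}\xi_{j,n}=\sum_{r\ge0}4^{-r}u_{n-K-r(K+1)},$$
which is within $1/3$ of $u_{n-K}$. Both the states and the amplification of errors are $O(K)$, so $2\log_2K+O(1)$ bits suffice.

**The stream length.** A length exponential in $b$ is necessary in Theorem 3.2. If $b\ge4\log_2N+3$, two LinOSS-IM blocks recall every lag on length $N$.

To see this, take $\omega=0$ throughout and put $\varepsilon=1/(2N^2)$. Since $\|M^j\|=j+1$, accumulated errors are at most $N^2\delta\le\varepsilon/4$. Constant forcing $\varepsilon$ in the first block gives the position $\varepsilon n(n+1)/2$, which reveals $n$. That block sends $\varepsilon u_n$ to the $n$-th oscillator of the second block, whose position then reveals $u_n$ at all later times. All states stay in $[-1,1]$.

Theorem 3.2 therefore describes streams too long for their start to serve as a clock. When $b=O(\log K)$, such streams have length polynomial in $K$ and $L$.

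## 5 Conclusion

On long binary streams, the memory of LinOSS-IM is limited by depth and precision however wide the network is. Up to lag $2^{cb}$, it has the form $\Theta(b^3/\log b)^{2^L-1}\log b$. Raising the order of dissipation to $\gamma$ divides the required depth by $\log_2\gamma$, up to an additive constant.

These results concern worst-case expressivity, and our constants are too loose to predict behavior at ordinary floating-point precision. Whether training finds the sparse recoding is open.

## References

- P. Borwein and T. Erdélyi. Littlewood-type problems on subarcs of the unit circle. *Indiana Univ. Math. J.*, 1997.
- P. Borwein, T. Erdélyi and G. Kós. Littlewood-type problems on [0,1]. *Proc. London Math. Soc.*, 1999.
- J. Boyer, T. K. Rusch and D. Rus. Learning to dissipate energy in oscillatory state-space models. arXiv:2505.12171, 2025.
- A. Burudgunte, P. Valiant and H. Wang. Quasipolynomial trace reconstruction. arXiv:2607.04073, 2026.
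- Z. Chase. Separating words and trace reconstruction. *STOC*, 2021.
- K. Cheng, E. Grigorescu, X. Li, M. Sudan and M. Zhu. On k-mer-based and maximum likelihood estimation algorithms for trace reconstruction. arXiv:2308.14993, 2023.
- A. De, R. O'Donnell and R. Servedio. Optimal mean-based algorithms for trace reconstruction. *STOC*, 2017.
- D. Donoho and J. Tanner. Sparse nonnegative solution of underdetermined linear equations by linear programming. *PNAS*, 2005.
- A. François, A. Orvieto and F. Bach. An uncertainty principle for linear recurrent neural networks. arXiv:2502.09287, 2025.
- E. Hairer and G. Wanner. *Solving Ordinary Differential Equations II*. Springer, 1996.
- T. Holenstein, M. Mitzenmacher, R. Panigrahy and U. Wieder. Trace reconstruction with constant deletion probability and related results. *SODA*, 2008.
- Z. Huang, K. Zuev, Y. Xia and M. Beer. Upper approximation bounds for neural oscillators. arXiv:2512.01015, 2025.
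- S. Lanthaler, T. K. Rusch and S. Mishra. Neural oscillators are universal. *NeurIPS*, 2023.
- F. Nazarov and Y. Peres. Trace reconstruction with $\exp(O(n^{1/3}))$ samples. *STOC*, 2017.
- A. Orvieto et al. Resurrecting recurrent neural networks for long sequences. *ICML*, 2023.
- Y. Ran-Milo et al. Provable benefits of complex parameterizations for structured state space models. *NeurIPS*, 2024.
- J. M. Robson. Separating strings with small automata. *Inform. Process. Lett.*, 1989.
- T. K. Rusch and D. Rus. Oscillatory state-space models. *ICLR*, 2025.
- M. Shakerinava, B. Khavari, S. Ravanbakhsh and S. Chandar. The expressive limits of diagonal SSMs for state-tracking. arXiv:2603.01959, 2026.
- N. Zubić, Q. Li, Y. Wang and D. Scaramuzza. On the expressive power and limitations of multi-layer SSMs. arXiv:2604.14501, 2026.

---

# Supplementary Material

## A Proof of Theorem 3.2

### A.1 Two lemmas on polynomials

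By (2), there is $a\in(0,1]$ such that all eigenvalues lie in
$$\Omega=\{\lambda\in\mathbb C:\ |\lambda|+a|1-\lambda|^\gamma\le1\}.$$
This set is convex and contains $0$ and $1$.

**Lemma A.1.** *If a $2\times2$ matrix $M$ has eigenvalues $\lambda,\bar\lambda\in\Omega$ and $\deg p\le k$, then*
$$\|p(M)\|\le\big(1+4k^2(\|M\|+1)\big)\max_\Omega|p|.$$

*Proof.* Every point of $\Omega$ lies on a segment in $\Omega$ of length at least $1/2$. Markov's inequality on that segment gives $|p'|\le4k^2\max_\Omega|p|$. By Cayley–Hamilton,
$$p(M)=p(\lambda)I+p[\lambda,\bar\lambda](M-\lambda I).$$
The divided difference $p[\lambda,\bar\lambda]$ is the mean of $p'$ between $\lambda$ and $\bar\lambda$. $\square$

For a finite set $\mathcal T$ of nonnegative integers, write $f_{\mathcal T}(\lambda)=\sum_{t\in\mathcal T}\lambda^t$.

**Lemma A.2.** *Let $\beta\ge10$ be an integer. Among at least $e^{40\beta^2}$ subsets of $\{0,\dots,T-1\}$, each of size at most $e^\beta/2$, there are two distinct sets $\mathcal T,\mathcal T'$ with*
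$$|f_{\mathcal T}(\lambda)-f_{\mathcal T'}(\lambda)|\le e^{-\beta}\qquad\text{whenever }|1-\lambda|\le\beta/T.$$

*Proof.* Expand
$$f_{\mathcal T}(\lambda)=\sum_{r\ge0}m_r\frac{(T(\lambda-1))^r}{r!},\qquad m_r=\sum_{t\in\mathcal T}\frac{t(t-1)\cdots(t-r+1)}{T^r}\in[0,e^\beta/2].$$
The vectors $(m_r)_{r<8\beta}$ occupy at most $e^{32\beta^2}$ cubes of side $e^{-3\beta}$. Two sets share a cube. Their polynomials differ on the stated disc by at most
$$e^{-3\beta}e^\beta+e^\beta\sum_{r\ge8\beta}\frac{\beta^r}{r!}\le e^{-2\beta}+e^\beta(e/8)^{8\beta}\le e^{-\beta}.\qquad\square$$

### A.2 The word lengths

Set $k_0=q_0=1$. Given $(k,q)=(k_\ell,q_\ell)$ with $q\mid k$, define
$$\beta=\lceil C_1(b+\log k)\rceil,\qquad \nu=\Big\lceil\frac{40\beta^2}{\log(q+1)}\Big\rceil,\qquad T=\nu(2q-1)\frac kq,\qquad D=\Big\lceil\frac2a\Big(\frac T\beta\Big)^{\gamma-1}\Big\rceil.$$
Put $q_{\ell+1}=D+1$ and $k_{\ell+1}=(D+1)T$.

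For $C_1\ge5$ we have $\beta\ge10$ and $\nu\le e^\beta/2$. We also have
$$\beta\le T/\beta\le82\beta k/\log(q+1).$$
Consequently,
$$q_{\ell+1}\ge b,\qquad 2k\le2T\le k_{\ell+1}\le\frac{4\beta}a\Big(\frac{82\beta k}{\log(q+1)}\Big)^\gamma.\tag{6}$$
The last expression is at most $C\beta^{\gamma+1}k^\gamma$. We can therefore fix $C_1$, depending only on $R$, so that
$$e^\beta\ge52\,k_{\ell+1}^2/\delta^2.\tag{7}$$

We claim that, for a large constant $C_2$,
$$k_\ell\le\gamma^{-3\ell}(C_2\Gamma)^{\sigma_\ell}\log b\qquad(\ell\ge1).\tag{8}$$
For $\ell=1$ this follows from $k_1\le Cb^{\gamma+1}$.

If (8) holds for $\ell$, then $\beta\le C\gamma^\ell b\log C_2$. Using $q_\ell\ge b$ in (6),
$$k_{\ell+1}\le C(\log C_2)^{\gamma+1}\,\gamma^{\ell(1-2\gamma)}\,\Gamma\,(C_2\Gamma)^{\gamma\sigma_\ell}\log b.$$
Now $1-2\gamma\le-3$ and $\sigma_{\ell+1}=\gamma\sigma_\ell+1$. The induction closes once $C_2\ge C\gamma^3(\log C_2)^{\gamma+1}$.

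### A.3 Nested loops

By (8), it suffices to prove $K<k_L$. Suppose that $K\ge k_L$, and put $N_*=16\cdot8^b$. Every run below has length at most $LN_*+3K\le N$.

A *word of level $\ell$* is a binary word together with errors of size at most $\delta$ for layers $1,\dots,\ell$ at each step.

**Claim.** For $0\le\ell\le L$ there are words $\Pi,U,V$ of level $\ell$ such that:

1. Both $U$ and $V$ fix the state that layers $1,\dots,\ell$ reach after $\Pi$.
2. $|V|=k_\ell=q_\ell|U|$, and $V\ne U^{q_\ell}$ as binary words.
3. $|\Pi|\le\ell N_*+k_\ell$.

For $\ell=0$, take $\Pi$ empty, $U=0$ and $V=1$. Assume the claim for some $\ell<L$, and use the parameters of Section A.2.

**Choosing two words.** Consider the $q+1$ words of equal length
$$E_i=U^iVU^{q-1-i}\quad(0\le i<q),\qquad E_q=U^{2q-1}.$$
If $V$ first differs from $U^q$ at position $t$, then $E_i$ first differs from $E_q$ at position $i|U|+t$. So these are distinct binary words.

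There are $(q+1)^\nu\ge e^{40\beta^2}$ concatenations $X$ of $\nu$ such words, each of length $T$. For each inserted copy of $V$, record the number of letters that follow it in $X$. These numbers form a set $\mathcal T(X)$ of size at most $\nu$, which determines $X$.

Lemma A.2 gives $X\ne Y$ such that $f=f_{\mathcal T(Y)}-f_{\mathcal T(X)}$ satisfies $|f|\le e^{-\beta}$ for $|1-\lambda|\le\beta/T$. At every other point of $\Omega$,
$$|f|\le e^\beta,\qquad|\lambda|^{DT}\le\exp\big(-aDT(\beta/T)^\gamma\big)\le e^{-2\beta}.$$
Hence $|\lambda^{DT}f(\lambda)|\le e^{-\beta}$ on $\Omega$. Lemma A.1, Proposition 3.1 and (7) now give, for every oscillator,
$$\|M^{DT}f(M)\|\le13k_{\ell+1}^2e^{-\beta}/\delta\le\delta/4.\tag{9}$$

**The response of the next layer.** Fix an oscillator in layer $\ell+1$, for now without errors. After $\Pi$, every copy of $U$ or $V$ starts from the same state of the lower layers. Every copy of the same word therefore produces the same forcing sequence.

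Thus a concatenation $W$ of these words acts on the oscillator by $x\mapsto M^{|W|}x+h_W$, with $h_W$ independent of $x$. Put $h=h_V-h_{U^q}$. It is the difference of the states after $\Pi V$ and $\Pi U^q$, so $|h|\le2$.

Both $X$ and $Y$ arise from the same power of $U$ by replacing disjoint copies of $U^q$ with $V$. Therefore
$$h_Y-h_X=f(M)h.\tag{10}$$

**Closing the loops.** Let $x^{(i)}$ be the state after $\Pi X^i$, and take the least $i$ with $iT\ge N_*$. By Proposition 3.1,
$$e:=x^{(i)}-x^{(i+1)}=M^{iT}(x^{(0)}-x^{(1)})\qquad\text{satisfies }|e|\le\delta/2.$$
Set $\Pi'=\Pi X^i$. Let $U'$ be $X$ with the error $e$ added at its last step. Then $U'$ fixes $x^{(i)}$.

Next read $Y$ with the same final error $e$, followed by $D$ copies of $U'$. By (10), this sends $x^{(i)}$ to
$$x^{(i)}+M^{DT}f(M)h.$$
By (9), the second term has norm at most $\delta/2$. Subtract it from the last error, which remains at most $\delta$ in norm, and call the resulting word $V'$. Then $V'$ also fixes $x^{(i)}$.

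The words $X,Y$ and the index $i$ do not depend on the oscillator. We can thus choose these errors for all oscillators of the layer at once. The lower layers are unaffected, so property 1 holds.

As binary words, $V'=YX^D\ne X^{D+1}$, which gives property 2. Finally,
$$|\Pi'|\le(\ell+1)N_*+k+T\le(\ell+1)N_*+k_{\ell+1}.$$
This proves the claim.

**The contradiction.** At level $L$, compare $\Pi V0^K$ with $\Pi U^{q_L}0^K$, using no errors in the last $K$ steps. The inputs differ at some time $n_0\in(|\Pi|,|\Pi|+k_L]$.

After time $|\Pi|+k_L$ the two runs have equal states and inputs, and hence equal outputs. This includes time $n_0+K$. The common output cannot be at distance less than $1/2$ from both $0$ and $1$. $\square$

## B Proof of Theorem 3.3

### B.1 A margin for sparse sequences

Fix integers $1\le s\le K$, and put
$$m=\lceil\log2s\rceil,\qquad\beta=m+\big(Km^\gamma/s^\gamma\big)^{1/(\gamma+1)}.$$
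Since $m\le s$, we have $\beta\le2K$.

Call a finitely supported real sequence $(g_j)_{j\ge0}$ *admissible* if:

- $|g_j|\le1$ for all $j$;
- its first nonzero entry has modulus $1$ and index $j_0<K$;
- the indices of its negative entries are at least $s$ apart.

Write $G(\zeta)=\sum_{j\ge0}g_{j_0+j}\zeta^j$.

**Lemma B.1.** *For admissible $g$, there is $\tau\in[13,16]$ with $|G(e^{-\tau/s})|\ge e^{-14m}$.*

*Proof.* Shift so that $j_0=0$. List the positive indices of negative entries as $t_1<t_2<\cdots$, with $t_i=\infty$ once the list ends. Then $t_1\ge1$ and $t_i\ge(i-1)s$. Put $h=1/(ms)$ and
$$P(\zeta)=\big[1-\zeta+g_0(1-e^{-h})\big]\prod_{i=1}^m(\zeta-e^{-ht_i})^2,\qquad\varphi(j)=e^{-13j/s}P(e^{-hj}).$$
For $j\ge1$ we have $0\le\varphi(j)\le2e^{-13j/s}$. Moreover, $\varphi$ vanishes at $t_1,\dots,t_m$.

Using $1-e^{-x}\ge\min(x,1)/2$, $h/2\ge e^{-2m}$ and $m!\ge(m/e)^m$, we get
$$g_0\varphi(0)\ge(h/2)^3\prod_{i=2}^m\Big(\frac{i-1}{2m}\Big)^2\ge e^{-6m}(2e)^{-2m}\ge e^{-10m}.$$
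The only negative terms of $\sum_jg_j\varphi(j)$ occur at $t_i$ with $i>m$. Their total size is at most $4e^{-13m}$. Writing $P=\sum_rP_r\zeta^r$, we obtain
$$\tfrac12e^{-10m}\le\sum_jg_j\varphi(j)=\sum_{r=0}^{2m+1}P_r\,G\big(e^{-(13+r/m)/s}\big).$$
The lemma follows from $\sum_r|P_r|\le3\cdot4^m\le e^{4m}/2$. $\square$

Define $H(w)=\psi(w)\sum_jg_jR(w)^j$. An oscillator whose forcing at lag $j$ was $g_j$ has the state
$$Z_g(\omega)=\sum_jg_jM^jF=\big(\operatorname{Re}H(i\omega),\ \operatorname{Im}H(i\omega)/\omega\big)^\top.$$

**Lemma B.2.** *There are an integer $Q\le(2K)^C$ and a number $\mu\ge e^{-C(\beta+\log2K)}$ such that every admissible $g$ satisfies*
$$\max_{1/Q\le\omega\le Q}|Z_g(\omega)|\ge\mu.$$
*For LinOSS-IM, this holds for the position component alone.*

*Proof.* Choose a constant $\theta_0\in(0,1]$ such that $|\psi(i\omega)|\ge1/2$ and $|R(i\omega)|\ge e^{-C\omega^\gamma}$ on $[0,\theta_0]$. Put $\theta=\theta_0m/(s\beta)$. Then
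$$c/K^2\le\theta\le1/s,\qquad K\theta^\gamma\le\beta.$$

**The full state.** Take $\tau$ from Lemma B.1, and let $t>0$ be least with $R(-t)=e^{-\tau/s}$. Since $R(0)=R'(0)=1$ and $R(\infty)=0$, it exists and satisfies $c/s\le t\le C/s$.

By (2), $|G(R(i\omega))|\le\Phi(\omega):=C(1+\omega^{-2})^{\gamma/2}$, where we take $C\ge1$. The Poisson integral of $\log\Phi$ at $-t$ equals $\log C+\gamma\log(1+1/t)$, which is at most $Cm$.

The function $G\circ R$ is bounded and analytic in the left half-plane. By subharmonicity and Lemma B.1, the Poisson integral of $\log|G\circ R|$ at $-t$ is at least $-14m$. Hence the nonnegative function
$$\Delta(\omega)=\log\Phi(\omega)-\log|G(R(i\omega))|$$
has Poisson integral at most $Cm$.

The Poisson kernel $t/(\pi(t^2+\omega^2))$ is at least $cs$ on $[0,1/s]$. The mean of $\Delta$ over $[\theta/2,\theta]$ is therefore at most $Cm/(s\theta)\le C\beta$. Since $H=\psi R^{j_0}\,(G\circ R)$ and $\log\Phi\ge0$, there is a constant $C_0$ with
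$$\frac2\theta\int_{\theta/2}^\theta\log|H(i\omega)|\,d\omega\ge-C_0\beta.\tag{11}$$
On this interval $|Z_g|\ge|H|/\sqrt2$. This proves the first assertion for any $Q\ge2/\theta$.

**Positions only.** For LinOSS-IM, $H(w)=\sum_jg_j(1-w)^{-j-1}$. Take $Q=(CK)^{12}$ with $C$ a large integer. Let $r\ge4$ be the least integer with $Q^r\ge e^{4C_0\beta}$. Then
$$Q\ge\max\{(4/\theta)^6,\ 2r,\ 26\},\qquad Q^r\le Q^4e^{4C_0\beta}.$$
It suffices to find $\omega\in[1/Q,Q]$ with $|\operatorname{Im}H(i\omega)|\ge Q^{-4r}$.

*Case $j_0<2r$.* Take $\omega=Q$, and put $p=j_0+1$, $\alpha=\arctan(1/Q)$ and $\rho=\sin\alpha$. The eigenvalue is $\lambda=\rho e^{i(\pi/2-\alpha)}$, and $p\alpha\le1$.

For odd $p$ we have $|\operatorname{Im}\lambda^p|=\rho^p\cos p\alpha$. For even $p$ we have $|\operatorname{Im}\lambda^p|=\rho^p\sin p\alpha\ge\rho^p\sin2\alpha$. Both are at least $1.9\rho^{p+1}$. The later terms of $H$ total at most $\rho^{p+1}/(1-\rho)\le1.1\rho^{p+1}$. Thus
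$$|\operatorname{Im}H(iQ)|\ge0.8\,(2Q)^{-2r-1}\ge Q^{-4r}.$$

*Case $j_0\ge2r$.* The function $w^{2r}H(w)^2$ is analytic in the closed left half-plane and is $O(|w|^{-2})$. Its integral over the imaginary axis therefore vanishes. Taking real parts, and then using (11) with Jensen's inequality,
$$\int_0^\infty\omega^{2r}(\operatorname{Im}H)^2\,d\omega=\frac12\int_0^\infty\omega^{2r}|H|^2\,d\omega\ge(\theta/4)^{3r}e^{-2C_0\beta}\ge Q^{-r}.$$

Geometric series give $|H|\le3/\omega^2$ for $\omega\le1$, and $|H|\le2\omega^{-2r-1}$ for $\omega\ge Q$. Frequencies outside $[1/Q,Q]$ thus contribute at most
$$9Q^{3-2r}+4Q^{-2r-1}\le Q^{-r}/2.$$
Some $\omega\in[1/Q,Q]$ then has $(\operatorname{Im}H)^2\ge Q^{-3r-1}/2$, which suffices. $\square$

### B.2 Decoding one sparse channel

**Lemma B.3.** *There is $c_1>0$ with the following property for all large $b$. Suppose that*
$$1\le s\le K\le\min\{c_1b^{\gamma+1}(s/\log2s)^\gamma,\ 2^{c_1b}\}.$$
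*Then one layer of $(2K)^{O(1)}$ oscillators recovers the last $K$ entries of every binary stream whose ones are at least $s$ apart. It does so at all times, under errors of size $2^{-b}$, with states in $[-1,1]$.*

*Decoding takes polynomial time if $R$ has rational coefficients. For LinOSS-IM it uses only positions.*

*Proof.* Take $Q$ and $\mu$ from Lemma B.2, with $\mu$ a power of $1/2$. For LinOSS-IM, let $Z_g$ denote the position component, and let the decoder observe only that component.

By (3) and $\log(1/\mu)\le CK$, there are integers $S$ and $N_0\ge K$, both at most $(2K)^C$, such that for all $\omega\in[1/Q,Q]$,
$$\sum_{j\ge0}\|M^j\|(1+|F|)\le S,\qquad\sum_{j\ge N_0}\|M^j\|\,|F|\le\mu/100.$$

**Frequencies.** Let $E(\omega)>0$ be the squared modulus of the denominator of $R(i\omega)$. If $g$ is supported in $[0,N_0)$, each component of $Z_g$ has the form $P/E^{N_0}$, with $P$ a polynomial of degree at most $CN_0$.

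Since $E'/E$ is bounded, we can split $[1/Q,Q]$ into $CQN_0$ equal intervals on each of which $E^{N_0}$ varies by a factor of at most $2$. By Markov's inequality, $CN_0^2$ equally spaced points in such an interval capture at least half of $\max|P|$ there.

This gives a rational grid of polynomial size. On it, $\max|Z_g|\ge\mu/4$ for every admissible $g$ supported in $[0,N_0)$.

**States.** Place one oscillator at each grid frequency, forced by the stream divided by $2S$. For small $c_1$ and large $b$, the hypotheses give $b\ge C(\beta+\log2K)$ with $C$ as large as needed. Hence $\delta\le\mu/(200S^2)$, and the states have norm at most $1/2+S\delta\le1$.

Let $a\in\{0,1\}^{N_0}$ list the latest entries by lag, padded with zeros. Multiplying the observed states by $2S$ gives $Z_a$ up to $\mu/100+2S^2\delta\le\mu/50$. Round these observations to rationals $\widetilde Z$ within $\mu/10$ of $Z_a$.

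**Decoder.** Suppose that $a_0,\dots,a_{j-1}$ are known and $j<K$. For each bit $\eta$, test whether some $a'\in[0,1]^{N_0}$ begins with $a_0,\dots,a_{j-1},\eta$ and satisfies $|Z_{a'}-\widetilde Z|\le\mu/10$ on the grid.

The correct bit passes, with $a'=a$. If the wrong bit passed, then $g=a'-a$ would be admissible, because it is negative only at ones of $a$. But $|Z_g|\le\mu/5$ on the grid, a contradiction.

For rational coefficients, each test is a rational linear program of polynomial size. $\square$

### B.3 Recoding a window as sparse channels

**Lemma B.4.** *For each $s\ge1$ there is a polynomial-time map $\chi$ from $\{0,1\}^{3s}$ to binary vectors of polynomial length, with $\chi(0)=0$, such that:*

1. *Along the sliding windows of any stream, the ones in each coordinate of $\chi$ are more than $s$ steps apart.*
2. *Windows that differ only in their oldest bit have different images.*

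*Proof.* Write a window as $W=(W_0,\dots,W_{3s-1})$, newest bit first. For $0\le i\le s$, let $I_i$ be the integer with binary digits $W_i\cdots W_{i+2s-1}$, the last being least significant.

For each of the first $2s^2$ primes $p$ and each residue $r$, set $\chi_{p,r}(W)=1$ exactly when
$$I_s\equiv r\pmod p,\qquad I_i\not\equiv r\pmod p\quad(0\le i<s).$$
Clearly $\chi(0)=0$.

For $1\le t\le s$, the value of $I_s$ at time $n+t$ equals that of $I_{s-t}$ at time $n$. A coordinate therefore cannot equal $1$ at both times. This proves property 1.

Let $W$ and $W'$ differ only at $t=3s-1$. We first show that one of them has $I_s\notin\{I_0,\dots,I_{s-1}\}$. Otherwise there are $1\le d,d'\le s$ with $W_j=W_{j-d}$ and $W'_j=W'_{j-d'}$ for $s\le j\le t$. Since the windows agree below $t$,
$$W_t=W_{t-d}=W_{t-d-d'}=W_{t-d'}=W'_t,$$
a contradiction.

Say that $W$ has this property. The positive integer $\prod_{i<s}|I_s-I_i|$ is less than $2^{2s^2}$, so one of the chosen primes $p$ does not divide it. For $r\equiv I_s(W)$ we have $\chi_{p,r}(W)=1$. Since $I_s(W')=I_s(W)\pm1$, we have $\chi_{p,r}(W')=0$. $\square$

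### B.4 Stacking the blocks

Let $K$ now be the lag in Theorem 3.3, and extend the stream by zeros before time $1$. For a small constant $c_2\le\min(1,c_1/2)$, put
$$\kappa_\ell=\gamma^{2\ell}(c_2\Gamma)^{\sigma_\ell}\log b,\qquad K_\ell=\min\{K+1,\lfloor\kappa_\ell\rfloor\}.$$
We prove the theorem with $c=c_2$. For large $b$, the $\kappa_\ell$ increase and exceed $3$, and $K+1\le2^{c_1b}$. Since $\kappa_L\ge4K$, we have $K_L=K+1$.

We show that block $\ell$ can output the last $K_\ell$ tokens exactly. For $\ell=1$, take $\phi_0(u)=u$ and apply Lemma B.3 with $s=1$. This is allowed if $\gamma^2c_2\le c_1$.

Assume the statement for $\ell$. If $K_\ell=K+1$, later blocks pass the window along their skip connections. Otherwise put $s=\lfloor K_\ell/3\rfloor$. Then $s\ge\kappa_\ell/6$ and $\log2s\le C\gamma^\ell\log b$. Hence, for a constant $c_3$ independent of $c_2$,
$$c_1b^{\gamma+1}\Big(\frac s{\log2s}\Big)^\gamma\ge c_3\,\gamma^{\gamma\ell}\,\Gamma\,(c_2\Gamma)^{\gamma\sigma_\ell}\log b\ge\kappa_{\ell+1},$$
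provided $\gamma^2c_2\le c_3$.

Let block $\ell$ output its window together with $\chi$ of the latest $3s$ tokens. In block $\ell+1$, give each coordinate of $\chi$ its own oscillators from Lemma B.3. These recover the last $K_{\ell+1}$ values of $\chi$.

The skip connection supplies the current window of length $3s$. It determines the preceding window except for that window's oldest bit, which Lemma B.4 identifies from the preceding value of $\chi$. Repeating this step recovers at least $K_{\ell+1}$ tokens.

Each block produces exact binary outputs under all allowed errors, so errors do not pass between blocks. All widths are polynomial in $K$, as are the running times when $R$ has rational coefficients. For LinOSS-IM only positions are read. The last block recovers $u_n,\dots,u_{n-K}$ and outputs $u_{n-K}$. $\square$
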